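# Approximation by recurrent spiking networks of bounded size with prescribed leak

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform approximation of maps $[0,1]^n\to\mathbb R^m$ by recurrent discrete-time leaky integrate-and-fire networks with direct encoding and a time-weighted affine decoder. Prescribe any leak factors $(\alpha,\beta)\in[0,1]^2\setminus\{(0,0)\}$. We prove that one layer of $\max(n,m)+C_\sigma$ neurons approximates every $\sigma$-Hölder function to error $\varepsilon$ in $O(\varepsilon^{-n/\sigma})$ time steps as $\varepsilon\to0$. Here $C_\sigma$ depends only on $\sigma$. This order of latency is optimal in the worst case among networks of bounded size. For $\alpha=\beta=0$ no bounded size suffices. For $\alpha=0$, $\beta=1$, the smallest total number of hidden neurons that permits universal approximation is exactly $\max(n,m)$. The weights are unrestricted real numbers and depend on $\varepsilon$.

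## 1 Introduction

Spiking neural networks (SNNs) are modelled on the brain more closely than the networks behind most current AI. Their neurons keep an internal state and communicate by binary spikes. Accuracy can therefore be paid for with running time, or *latency*, as well as with neurons.

For discrete-time leaky integrate-and-fire networks (d.t. LIF-SNNs), [Nguyen et al., 2025] approximate Lipschitz functions with $O(\varepsilon^{-n})$ neurons and one time step. [Herrmann] adds recurrent connections and a decaying input current; we call these networks r. d.t. LIF-SNNs. For functions with Lipschitz derivative, Theorem 3.2 of that thesis gives $O(\varepsilon^{-n/2})$ neurons and $O(\varepsilon^{-1})$ time steps. Its construction switches off the membrane leak.

We improve this theorem in three ways. The number of neurons becomes independent of $\varepsilon$ and is minimal up to an additive constant. Every degree of Hölder smoothness is used at the best order of latency possible at bounded size. Above all, the two leak factors may be prescribed arbitrarily, provided they are not both zero. The price is large, finely tuned weights and, in high dimension, a longer latency.

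Approximators of fixed size are known in other models. [Abadie et al., 2026] construct them from recurrent ReLU networks. For scalar targets and $n\ge2$, [Cheng et al., 2026] show that $n+1$ neurons is the minimum for feedforward networks with a specially designed activation. The number $\max(n,m)$ occurs as a minimal *width* of deep networks in [Cai, 2023]. For spiking neurons with prescribed leak and reset to zero, [Hundrieser et al., 2025] represent maps between spike trains and [Senge, 2026] realizes finite automata. There the size grows with the complexity of the target.

Section 2 introduces the model and a convenient way of programming it. Section 3 contains the two approximation theorems, and Section 4 the lower bounds.

## 2 Motivation and definition of r. d.t. LIF-SNNs

### 2.1 Motivation

Discretizing a neuron whose current and potential decay at rates $\tau_\alpha,\tau_\beta>0$ gives leak factors $\alpha=e^{-\tau_\alpha}$ and $\beta=e^{-\tau_\beta}$ in $(0,1)$. These describe the neuron itself, so one would like to keep them fixed as $\varepsilon\to0$.

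This causes two difficulties. First, a leaky neuron forgets, so its potential is no longer a spike count. We will store numbers in the phases of oscillators instead, an idea used for continuous-time spiking networks by [Maass, 1996].

Second, the input can only be compared with exponentially weighted sums of past spikes. With strong leak and few neurons, these sums lie close to a thin Cantor set, while approximation needs finely and evenly spaced thresholds. Lemma 3.3 obtains such thresholds by cancellation.

### 2.2 Definitions

We use the model of [Herrmann]. Let $H:=\mathbb 1_{[0,\infty)}$, applied componentwise.

**Definition 2.1.** An **r. d.t. LIF-SNN** $\Phi$ has hidden layers of widths $n_1,\dots,n_L$ and latency $T$. On input $x\in\mathbb R^n$ put $s^{[0]}(t):=x$. For $l\in[L]$ put $s^{[l]}(0):=0$ and, for $t\in[T]$,

$$\begin{aligned}
i^{[l]}(t)&:=\alpha^{[l]}i^{[l]}(t-1)+W^{[l]}s^{[l-1]}(t)+V^{[l]}s^{[l]}(t-1),\\
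p^{[l]}(t)&:=\beta^{[l]}u^{[l]}(t-1)+i^{[l]}(t)+b^{[l]},\\
s^{[l]}(t)&:=H(p^{[l]}(t)-\vartheta^{[l]}),\\
u^{[l]}(t)&:=p^{[l]}(t)-\vartheta^{[l]}s^{[l]}(t).
\end{aligned}\tag{1}$$

The weights, the biases and the vectors $i^{[l]}(0),u^{[l]}(0)$ are real. Each layer has scalar **leak factors** $\alpha^{[l]},\beta^{[l]}\in[0,1]$ and a **threshold** $\vartheta^{[l]}>0$. The network **realizes**

$$R(\Phi)(x):=\sum_{t=1}^Ta_t\big(W^{[L+1]}s^{[L]}(t)+b^{[L+1]}\big)\in\mathbb R^m,$$

where $a_t\in\mathbb R$. Its **size** is $n_1+\dots+n_L$.

**Notation 2.1.** We omit the index of the first layer and put $d:=\max(n,m)$. Norms are maximum norms unless marked otherwise, and logarithms have base 2.

For $\sigma>0$, let $\mathcal F_\sigma$ be the Hölder ball of maps $f:[0,1]^n\to\mathbb R^m$. This means that all partial derivatives of order at most $\lceil\sigma\rceil-1$ are bounded by 1, and that those of top order are Hölder continuous with exponent $\sigma-\lceil\sigma\rceil+1$ and constant 1.

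**Lemma 2.1.** *Put $h(k):=\sum_{j=0}^k\alpha^j\beta^{k-j}$, with $0^0=1$, and $g(t):=\sum_{k=0}^{t-1}h(k)$. If $i(0)=0$, the first layer satisfies*

$$p(t)=\beta^tu(0)+\sum_{k=0}^{t-1}\beta^kb+g(t)Wx+\sum_{k=1}^{t-1}\big(h(t-1-k)V-\vartheta\beta^{t-k}I\big)s(k).\tag{2}$$

*We have $1\le g(t)\le t^2$. Moreover, $g$ is the sum of a polynomial of degree at most 2 and an exponentially decaying sequence.*

*Proof.* Formula (2) follows by unrolling (1). The bounds follow from $h(0)=1$ and $0\le h(k)\le k+1$. For the last claim, expand

$$\sum_{t\ge1}g(t)X^t=\frac X{(1-X)(1-\alpha X)(1-\beta X)}$$

in partial fractions. □

We next introduce an auxiliary model that is easier to program. Suppose $\gamma:=\max(\alpha,\beta)>0$. The **trace** of a binary sequence $z$ is

$$\bar z(t):=\sum_{k=1}^t\gamma^{t-k}z(k).$$

**Definition 2.2.** A **trace network** consists of **units** $z_1,\dots,z_N$ and **ports** $y_1,\dots,y_d$. Put $y:=\sum_jy_j$. Each unit or port $v$ has an expression $E_v(t)$ that is an affine function, with coefficients independent of $t$, of

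$$g(t)x,\qquad y(t-1),\qquad z_k(t-1),\qquad \bar z_k(t-1)\qquad(k\in[N]).$$

A **run** on input $x$ is a choice of binary sequences, zero for $t\le0$, such that for $t\ge1$ we have $v(t)=1$ if $E_v(t)\ge1$, and $v(t)=0$ if $E_v(t)\le-1$. In between, either value is allowed.

**Lemma 2.2.** *Suppose that $y(t)\le1$ for all $t\le T$ in every run on every $x\in[0,1]^n$. Then there is a layer (1) of $d+3N+2$ neurons, with leak factors $\alpha,\beta$ and threshold 1, in which $d+N$ designated neurons perform a run up to time $T$ for every such $x$.*

*Proof.* All initial currents are zero. Let $z$ be a binary signal. Consider a neuron $z'$ with zero bias, zero initial potential, no input from $x$, and recurrent input $z(t-1)-\alpha z'(t-1)$. Induction in (1) gives

$$i(t)=z'(t)=z(t-1),\qquad u(t)=0.$$

Thus $z'$ delays $z$ by exactly one step. Attach two such neurons in series to each unit and to the sum $y$. For each of these signals, $z(t-1)$, $z(t-2)$ and $z(t-3)$ are then available as recurrent inputs at time $t$.

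By (2), recurrent inputs are convolved with $h$, whose generating function is $1/((1-\alpha X)(1-\beta X))$. Hence the inputs

$$z(t-1)-(\alpha+\beta)z(t-2)+\alpha\beta z(t-3)\qquad\text{and}\qquad z(t-1)-\min(\alpha,\beta)z(t-2)$$

contribute exactly $z(t-1)$ and $\bar z(t-1)$ to the potential. The choice $u(0)=c$, $b=(1-\beta)c$ contributes the constant $c$. We can therefore give the neuron representing $v$ the potential

$$p_v(t)=1+T\,E_v(t)-\sum_{k=1}^{t-1}\beta^{t-k}v(k).$$

The last sum lies in $[0,T]$, so this neuron obeys the rule for a run. Every partial run extends to a run. By induction on $t$, the signal $y$ therefore stays binary, as its delay neurons require. □

## 3 Structure of computations in r. d.t. LIF-SNNs

Our starting point is the following result.

**Theorem 3.1** ([Nguyen et al., 2025]). *Let $f:[0,1]^n\to\mathbb R$ be $\Gamma$-Lipschitz, $\varepsilon>0$ and $K:=\max(\lceil\Gamma/\varepsilon\rceil,1)$. Then a d.t. LIF-SNN with $T=1$ and two hidden layers of widths $(K+1)n$ and $K^n$ approximates $f$ uniformly within $\varepsilon$.*

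This network has one neuron for each cell of a grid. [Herrmann, Theorem 3.2] uses a coarser grid and evaluates an affine function on each cell over time. It takes $\alpha=0$, $\beta=1$ and widths $n+1$ and $K^n(n+1)+3$, where $K$ is now governed by the modulus of continuity of the derivative. We assign time steps to the cells instead of neurons.

**Theorem 3.2.** *For every $\sigma>0$ there is an integer $C_\sigma$ with the following property. Let $n,m\in\mathbb N$, $(\alpha,\beta)\in[0,1]^2\setminus\{(0,0)\}$ and $\vartheta>0$. For all $0<\varepsilon\le\varepsilon_0(n,m,\sigma,\alpha,\beta)$ and $f\in\mathcal F_\sigma$ there is an r. d.t. LIF-SNN $\Phi$ with these leak factors and this threshold such that*

$$L=1,\qquad n_1\le\max(n,m)+C_\sigma,\qquad T\le c(n,m,\sigma)\,\varepsilon^{-n/\sigma},$$

*and $\|R(\Phi)-f\|_\infty\le\varepsilon$ on $[0,1]^n$. Only the decoder coefficients $a_t$ depend on $f$.*

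The network will run a small computer. This computer reads the digits of $x$ through the ports, and then makes the ports spike at times that address tables stored in $(a_t)$. A Turing machine also steers the analog part of the ReLU networks of [Abadie et al., 2026].

We first construct the tables, using the classical device of spending fewer bits on finer scales [Birman and Solomjak, 1967]. Constants denoted by $c$ depend only on $n,m,\sigma$.

Fix $J\in\mathbb N$. For $x\in[0,1)^n$ and $0\le l\le J$ write

$$2^lx=q_l(x)+\zeta,\qquad q_l(x)\in\{0,\dots,2^l-1\}^n,\quad\zeta\in[0,1)^n.$$

For a multi-index $\nu$, let $\chi_{l,\nu,k}(x)$ be the coefficient of $2^{-k}$ in the greedy binary expansion of $\zeta^\nu\in[0,1]$. Put

$$\mathcal I:=\{(l,\nu,k):0\le l\le J,\ |\nu|<\sigma,\ 0\le k\le(\lceil\sigma\rceil+1)(J-l)\}.$$

**Lemma 3.1.** *We have $|\mathcal I|\le cJ^2$ and $\sum_{\mathcal I}2^{nl}\le c2^{nJ}$. For every $f\in\mathcal F_\sigma$ there are vectors $F_{l,\nu,k}(q)\in\mathbb R^m$ such that*

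$$\Big\|f(x)-\sum_{\mathcal I}\chi_{l,\nu,k}(x)F_{l,\nu,k}(q_l(x))\Big\|\le c2^{-\sigma J}\qquad(x\in[0,1)^n).$$

*Proof.* The first count is immediate. The second holds because $\sum_{j\ge0}(j+1)2^{-nj}<\infty$.

On each dyadic cube of side $2^{-l}$, let $P_l$ be the Taylor polynomial of $f$ of degree $\lceil\sigma\rceil-1$ at the lower corner. Put $P_{-1}:=0$. Then $\|f-P_l\|\le c2^{-\sigma l}$, and hence $\|P_l-P_{l-1}\|\le c2^{-\sigma l}$. On the cube with index $q$ write

$$P_l-P_{l-1}=\sum_{|\nu|<\sigma}A_{l,\nu}(q)\zeta^\nu.$$

Equivalence of norms on polynomials of bounded degree gives $\|A_{l,\nu}(q)\|\le c2^{-\sigma l}$. Set $F_{l,\nu,k}:=2^{-k}A_{l,\nu}$. The sum in the lemma arises from $P_J$ by truncating the expansions of the $\zeta^\nu$. This costs at most

$$c\sum_{l=0}^J2^{-\sigma l}2^{-(\sigma+1)(J-l)}\le 2c\,2^{-\sigma J}.\qquad\square$$

We now build the computer. Let $D$ be a power of two. A **program** is a one-tape Turing machine together with a finite set of **wires**. It is called repeatedly and keeps its tape between calls. Each call receives one bit. It outputs a set of wires and two numbers $\theta_1,\theta_0<D$, each as $\log D$ bits with the leading bit first. We call $\theta:=D\theta_1+\theta_0$ the **offset**.

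**Lemma 3.2.** *For every program and every $\rho'\in\mathbb N$ there is a constant $C$ with the following property. Let $\gamma\in(0,1]$, and let $D$ be sufficiently large in terms of these data. Then there is an integer $Q\in[D^2,CD^2]$ and an injection $\varphi:\{0,\dots,D^2-1\}\to[Q-2]$ such that, for every initial tape, a trace network with at most $C$ units executes the program in the following sense.*

*The wires are units. If call $r\ge1$ outputs the offset $\theta$, then the selected wires spike at time $t_r:=rQ+\varphi(\theta)$. Wires spike at no other times. Call $r+1$ receives the bit $y(t_r+1)$.*

*This holds in every run, as long as $y$ is binary, the program stays within $\rho'\log D$ cells, and each call takes at most $\sqrt D$ steps.*

We refer to the times $rQ+1,\dots,(r+1)Q$ as **round** $r$. The first call receives the bit 0.

*Proof.* Steps 1 and 2 are classical constructions [Minsky, 1967], with attention to the resources used. Every expression below is bounded away from zero during the intended behaviour. After multiplication by a positive constant, it forces that behaviour in every run.

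1. *From the tape to counters.* Let $\Sigma$ be the tape alphabet. Cut the tape into blocks of $\lfloor\log D/(2\log(|\Sigma|+1))\rfloor$ cells. A number of blocks independent of $D$ suffices.

   Store each block as two stacks, holding its parts on either side of the head. Store each stack as an integer with nonzero digits in base $|\Sigma|+1$. These integers are less than $\sqrt D$, and an empty stack is recognized by a zero test. The finite control remembers the current block.

   Pushing and popping are multiplication and division with remainder by a constant. With an auxiliary counter they take $O(\sqrt D)$ increments, decrements and zero tests. The outputs $\theta_1,\theta_0$ are accumulated in two counters by repeated doubling, which takes $O(D)$ instructions in total.

   We obtain a counter machine, independent of $D$, whose counters stay in $[0,D]$ and which executes a call in at most $C'D$ instructions, for an integer constant $C'$.

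2. *Finite automata.* Consider an automaton $q(t)=\delta(q(t-1),v(t-1))$, where $v$ is a vector of binary signals. For each state $q$ and input value $a$, take a unit that indicates at time $t$ whether $q(t-1)=q$ and $v(t-1)=a$.

   The indicator of $q(t)=q'$ is the sum of the units with $\delta(q,a)=q'$. For the initial state we add one minus the sum of all these units, which accounts for $t=0$. Each unit is thus a conjunction of affine binary functions of the preceding time step, and so is a threshold unit. The same holds for output units that are functions of $q(t-1)$. Such an automaton can react to an input two steps later.

3. *Timers.* Let $o$ be a unit whose spikes are more than $\Delta$ steps apart. We want a unit $z$ that is on exactly during the $\Delta$ steps following each spike of $o$. For $\gamma=1$ take

   $$E_z(t)=\Delta\bar o(t-1)-\bar z(t-1)-\tfrac12.$$

   For $\gamma<1$ take

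   $$E_z(t)=\bar o(t-1)-\gamma^{\Delta-1/2}.$$

   If the last spike of $o$ was at time $t-1-a$, then $\gamma^a\le\bar o(t-1)\le\gamma^a/(1-\gamma^\Delta)$. So this works as soon as $1-\gamma^\Delta>\sqrt\gamma$. We say that the timer *expires* at the first step at which it is off again.

4. *Counters as phases.* Put $P:=8D$. Take one timer of length $P-4$ as a clock, and one for each counter. An automaton triggers all of them at time 1. If it triggers a timer again 2, 3 or 4 steps after its expiry, the period is $P-1$, $P$ or $P+1$.

   The clock always has period $P$, so it expires at the times $kP-2$. The value of a counter is the lag of its expiry behind that of the clock. At each clock expiry, the automaton sees which counters are zero and selects the next instruction. It executes the instruction by choosing the period of the corresponding timer. Since lags are at most $P/8$, this is finished before the next clock expiry.

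5. *Rounds.* Put $Q:=2(C'+2)DP$, and add in the same way a clock of period $Q/2$.

   Round 0 loads the initial tape. A counter with initial value $k\ge1$ gets an extra timer of length $kP$, triggered only at time 1. The counter is incremented at the $k$ clock expiries at which this timer is on.

   In each later round, the first half is used to execute the call. From the clock expiry at time $rQ+Q/2-2$ on, the counter $\theta_1$ is decremented once per period. In the period in which it is found to be zero, the expiry of the timer of $\theta_0$ is relayed to the selected wires. They spike at time $rQ+\varphi(\theta)$, where

   $$\varphi(\theta):=Q/2+P\theta_1+\theta_0.$$

   The automaton then stores the next value of $y$, clears $\theta_0$ and waits for the next round.

The automaton and the number of timers are bounded in terms of the program and $\rho'$ alone. □

Next we convert digits into potentials. Put $\Xi:=2D^3$. An **operation** consists of $2\Xi+1$ consecutive rounds with a common offset. We number its rounds $1,\dots,2\Xi+1$. Its **central time** $t^*$ is the time $t_r$ of its round number $\Xi+1$. A **channel** is a pair of wires $z^+,z^-$ that spike only during operations.

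**Lemma 3.3.** *For large $D$ there is a linear combination $Z$ of $\bar z^+$ and $\bar z^-$, and for each $k\in\{0,\dots,D-1\}$ a pattern of spikes within an operation, with the following property. In any sequence of disjoint operations using these patterns, an operation with pattern $k$ satisfies*

$$|Z(t^*)-k|\le\delta:=\begin{cases}0,&\gamma=1,\\3D^2\gamma^Q,&\gamma<1.\end{cases}$$

*Whether a wire spikes in a given round can be decided in space $O(\log D)$ and time polynomial in $\log D$.*

For $\gamma<1$ we add up many near-cancellations of equal size. This is inspired by the proof in [Fraser et al., 2015] that self-similar subsets of the line without weak separation have Assouad dimension one. To keep the spikes from colliding, we use a quadratic Sidon set in the manner of [Erdős and Turán, 1941].

*Proof.* If $\gamma=1$, let $z^+$ spike in the first $k$ rounds and $z^-$ in the last $k$ rounds. Take $Z:=\bar z^+-\bar z^-$.

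Let $\gamma<1$. Put $B:=\gamma^{-Q}$ and $\xi_j:=D^2j+j^2\le\Xi$ for $j\in[D]$. For $j'<j$, division of $\xi_j-\xi_{j'}$ by $D^2$ has quotient $j-j'$ and remainder $(j-j')(j+j')$. These differences are therefore distinct, and $j,j'$ can be recovered from them by elementary arithmetic.

Let $z^+$ spike in the rounds $\xi_j$ with $j\le k$. Let $z^-$ spike in the rounds $\xi_j-\xi_{j'}$ with $j'<j\le k$. Both patterns can be decided within the stated resources. Define

$$Z:=B^{\Xi+1}\Big(\Big(\sum_{j'=1}^DB^{-\xi_{j'}}\Big)\bar z^+-\bar z^-\Big).$$

A spike in round $r$ of the operation has trace $B^{r-\Xi-1}$ at time $t^*$. The current operation thus contributes to $Z(t^*)$ the amount

$$\sum_{j\le k}\sum_{j'\le D}B^{\xi_j-\xi_{j'}}-\sum_{j'<j\le k}B^{\xi_j-\xi_{j'}}
=k+\sum_{j\le k}\ \sum_{j<j'\le D}B^{\xi_j-\xi_{j'}}\in[k,k+D^2/B].$$

For large $D$, each earlier operation contributed a number in $[0,D]$ at its own central time. It has no later spikes, so this contribution has since been multiplied by $\gamma$ in every step. Central times are at least $Q$ apart. The earlier operations therefore contribute at most $D/(B-1)\le2D/B$ in total. □

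*Proof of Theorem 3.2.* Scaling all weights, biases and initial values of the hidden layer reduces the problem to $\vartheta=1$. Let $J$ be large in terms of $n,m,\sigma,\alpha,\beta$, and put

$$D:=2^{\lfloor nJ/6\rfloor},\qquad\mu:=\lceil\sigma\rceil J,\qquad\rho:=7\lceil\sigma\rceil+15.$$

Then $d^2<D$ and $2^{n\mu}\le D^{7\lceil\sigma\rceil}$. The schedule below does not depend on $x$, and step 5 shows that its length satisfies $T\le D^7$. By Lemma 2.1,

$$2^\mu g(t)+4\le D^\rho\qquad(t\le T).\tag{3}$$

1. *The ports.* We use $\rho+2$ channels and one further wire $e$. An operation has arguments $j\in[d]$ and $k\in\{0,\dots,D^\rho-1\}$. The channels $Z_0,\dots,Z_{\rho-1}$ carry the base-$D$ digits of $k$. Two more channels $Z',Z''$ carry $j$ and $j^2$. The wire $e$ spikes exactly at central times.

   Put $x_v:=0$ for $n<v\le d$. Port $v\in[d]$ gets the expression

   $$E_v(t)=2^\mu g(t)x_v+2-\sum_{l<\rho}D^lZ_l-D^\rho(Z''-2vZ'+v^2)-\Lambda(1-e),$$

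   where the channels and $e$ are evaluated at time $t-1$. All traces are at most $T$. We can thus choose $\Lambda$ so large that $E_v(t)\le-1$ whenever $e(t-1)=0$.

   At $t=t^*+1$, Lemma 3.3 gives

   $$\big|E_v(t)-\big(2^\mu g(t)x_v+2-k-D^\rho(j-v)^2\big)\big|\le(2d+2)D^\rho\delta\le1.$$

   The last inequality holds for large $J$ because $Q\ge D^2$. By (3), all ports $v\ne j$ are silent. Port $j$ satisfies

   $$2^\mu g(t)x_j\ge k\ \Rightarrow\ y_j(t)=1,\qquad 2^\mu g(t)x_j\le k-4\ \Rightarrow\ y_j(t)=0.\tag{4}$$

   Induction on time now shows that $y$ stays binary, as Lemmas 2.2 and 3.2 require. The program receives the outcome of (4). Note that $k=0$ always makes port $j$ spike.

2. *Reading the input.* Round the coefficients of the polynomial in Lemma 2.1 to multiples of $D^{-\rho}$, and write them on the initial tape. Since $T\le D^7$, the resulting polynomial $\tilde g$ satisfies

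   $$|\tilde g(t)-g(t)|\le2^{-\mu}\qquad(Q\le t\le T).$$

   To compare $x_j$ with a dyadic number $w\in[0,1]$, the program performs an operation with offset 0 and $k:=\lfloor2^\mu\tilde g(t^*+1)w\rfloor$. It computes $t^*$ in advance from the round number, $Q$ and $\varphi(0)$.

   We have $|k-2^\mu g(t^*+1)w|\le2$ and $g\ge1$. By (4), a spike implies $x_j>w-6\cdot2^{-\mu}$, and silence implies $x_j<w+2\cdot2^{-\mu}$.

   Perform $\mu$ steps of bisection for each $j\in[n]$. Throughout, $x_j$ lies in the current interval enlarged by these two tolerances. The final left endpoints form a point $\tilde x\in[0,1)^n$ with

   $$\|x-\tilde x\|\le6\cdot2^{-\mu}.$$

3. *Writing the output.* For each $j\in[m]$ and $(l,\nu,k)\in\mathcal I$, reserve a separate window of $\lceil2^{nl}/D^2\rceil+2\Xi$ rounds. Concatenate the binary coordinates of $q_l(\tilde x)$ to an integer below $2^{nl}$, and write it as $D^2r+\theta$ with $0\le\theta<D^2$.

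   If $\chi_{l,\nu,k}(\tilde x)=0$, the program idles throughout the window. Otherwise it waits $r$ rounds, performs an operation with arguments $(j,0)$ and offset $\theta$, and idles for the remainder.

   In the second case, port $j$ spikes exactly once in the window. The time of this spike is an injective function of $q=q_l(\tilde x)$. For each possible $q$, let $a_t$ at the corresponding time be the $j$-th component of $F_{l,\nu,k}(q)$. Set all other $a_t$ and the output bias to zero, and let the output matrix select the first $m$ ports. The output is then

   $$\sum_{\mathcal I}\chi_{l,\nu,k}(\tilde x)F_{l,\nu,k}(q_l(\tilde x)).$$

   By Lemma 3.1, it differs from $f(x)$ by at most

   $$c2^{-\sigma J}+c2^{-\mu\min(\sigma,1)}\le 2c\,2^{-\sigma J}.$$

4. *The size.* For fixed $\sigma$, one program carries out steps 2 and 3 for all values of the other parameters. Its initial tape contains $n,m,J,D,Q,\varphi(0)$, the coefficients of $\tilde g$, and a bit telling whether $\gamma=1$. It also stores the round number, the loop indices and the $n\mu$ bits of $\tilde x$.

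   A call updates these data and performs elementary arithmetic on numbers of $O_\sigma(\log D)$ bits. For large $J$ it therefore needs at most $\rho'\log D$ cells, with $\rho'$ depending only on $\sigma$. Its running time is polynomial in $\log D$, and hence at most $\sqrt D$.

   Lemma 3.2 thus applies with $C=C(\sigma)$. Lemma 2.2 gives a layer of at most $d+3C+2$ neurons, which does not depend on $f$.

5. *The latency.* Adding up round 0 and steps 2 and 3, and using $Q\le CD^2$, we get

   $$T\le Q\Big(1+n\mu(2\Xi+1)+m\sum_{\mathcal I}\big(2^{nl}D^{-2}+1+2\Xi\big)\Big)\le c2^{nJ}+cJ^2D^5.$$

   Since $D^6\le2^{nJ}\le32D^6$, this is $O(2^{nJ})$, and it is at most $D^7$ for large $J$.

Finally, choose the least $J$ for which the error bound of step 3 is at most $\varepsilon$. Then $T\le c\,\varepsilon^{-n/\sigma}$. □

**Remark 3.1.** The theorem covers the setting of [Herrmann], where $f$ is $\mathcal C^1$ near a compact set. Multiply $f$ by a smooth cutoff and rescale. Then use $\sigma=1$, or $\sigma=2$ if the derivative is Lipschitz near the set. Dilations are absorbed by $W$ and the decoder. A translation adds a constant to the input current. For $\alpha<1$ it is absorbed by $b$ and $i(0)$. For $\alpha=1$ it is supplied by $i(0)$ and one extra neuron that always spikes.

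For functions with Lipschitz derivative, the constructions compare as follows.

| | Leak factors | Neurons | Latency |
|---|---|---|---|
| Theorem 3.1 | irrelevant | $O(\varepsilon^{-n})$ | $1$ |
| [Herrmann] | $(0,1)$ | $O(\varepsilon^{-n/2})$ | $O(\varepsilon^{-1})$ |
| Theorem 3.2 | any pair $\ne(0,0)$ | $\max(n,m)+C_2$ | $O(\varepsilon^{-n/2})$ |

The bound on size times latency drops from order $\varepsilon^{-n/2-1}$ to $\varepsilon^{-n/2}$. For $n\ge3$ our latency is longer, which Theorem 4.1 shows to be unavoidable at bounded size.

A small number of neurons does not mean a short description: the decoder has $T$ coefficients. Also, for $\gamma<1$ the weights in Lemma 3.3 are exponentially large in a power of $1/\varepsilon$, and we claim no robustness to noise.

We have not optimized $C_\sigma$. For the leak factors used by [Herrmann] and $\sigma\le1$, it can be removed altogether.

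**Theorem 3.3.** *Let $\Omega\subset[0,1]^n$ be compact, let $f:\Omega\to\mathbb R^m$ be continuous with modulus of continuity $\omega$, and let $K\in\mathbb N$. There is an r. d.t. LIF-SNN $\Phi$ with $\alpha=0$, $\beta=\vartheta=1$ and*

$$L=1,\qquad n_1=d=\max(n,m),\qquad T=5d(d+1)K(K+1)^{n-1}$$

*such that $\|R(\Phi)-f\|_\infty\le\frac12\omega(2/K)$ on $\Omega$. Only the coefficients $a_t$ depend on $f$.*

Each neuron is used twice here. It measures at most one coordinate, and it switches on for good at a time that identifies the whole grid cell.

*Proof.* Number the neurons $0,\dots,d-1$ and put $S_j(t):=\sum_{k\le t}s_j(k)$. By (2), we can realize $s_j(t)=H(E_j(t))$ for any affine functions $E_j$ of $t$, $tx$ and $S(t-1)$. Put

$$G:=5K,\qquad U:=G(K+1)^{n-1},\qquad\eta:=\frac K{dU}\le\frac15,$$

so that $T=d(d+1)U$. For $1\le j<d$ let $w_j:=x_j$ if $j<n$, and $w_j:=0$ otherwise. Choose

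$$\begin{aligned}
E_0(t)&:=t(1+\eta x_n)-dU-G-G\sum_{j=1}^{n-1}(K+1)^{j-1}\big(2K-S_j(t-1)\big),\\
E_j(t)&:=\frac{2K-t(1+w_j)}{2T}-j\big(t-1-S_j(t-1)\big)+(j+1)S_0(t-1).
\end{aligned}$$

To describe the dynamics, define

$$q_j:=\Big\lfloor\frac{2K}{1+w_j}\Big\rfloor\in\{K,\dots,2K\},\qquad
A:=dU+G+G\sum_{j=1}^{n-1}(K+1)^{j-1}(2K-q_j).$$

Then $dU+G\le A\le(d+1)U$ and $K\le\eta A\le2K$. By uniqueness of base-$(K+1)$ expansions, $A$ determines all $q_j$.

1. *Neuron 0.* For $j\ge1$, the fraction in $E_j(t)$ is nonnegative for $t\le q_j$ and lies in $(-1,0)$ for $q_j<t\le T$. Hence, until neuron 0 has fired, neuron $j$ fires exactly at the times $1,\dots,q_j$.

   During this period $E_0(t)\le t(1+\eta x_n)-A$, with equality for $t>2K$. Since $A-2K>2K+1$, neuron 0 first fires at

   $$\tau_0:=\Big\lceil\frac A{1+\eta x_n}\Big\rceil\in[A-2K,A].$$

   It then stays on, because $E_0$ is increasing.

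2. *The other neurons.* After time $q_j$ and up to the next spike of neuron $j$, the last two terms of $E_j(t)$ sum to the integer

   $$-j(t-1-q_j)+(j+1)\max(t-\tau_0,0).$$

   This integer first becomes positive at

   $$\tau_j:=(j+1)\tau_0-j(q_j+1)+1.$$

   From then on the sum of the two terms grows by $j+1$ per step. So neuron $j$ fires exactly on $[1,q_j]\cup[\tau_j,T]$.

3. *Each switching time identifies the cell.* For all $0\le j<d$ we have

   $$A-G<\frac{\tau_j}{j+1}\le A.$$

   Since $A$ is a multiple of $G$, the time $\tau_j$ determines $A$, then all of $q_1,\dots,q_{d-1}$, and then $\tau_0$.

   For $k<n$, the number $q_k$ confines $x_k$ to an interval of length $2K/(q_k(q_k+1))\le2/K$. The derivative of $x_n\mapsto A/(1+\eta x_n)$ has modulus at least $K/(1+\eta)^2\ge K/2$. So $A$ and $\tau_0$ confine $x_n$ to an interval of length at most $2/K$ as well. Every level set of $\tau_j$ therefore has diameter at most $2/K$.

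4. *The decoder.* By step 3, $\tau_j$ lies in

   $$I_j:=\big((j+1)dU,\ (j+1)(d+1)U\big].$$

   These intervals are pairwise disjoint and contained in $(2K+1,T]$. For $j<m$ and $t\in I_j$, let $F(t)$ be the mean of the supremum and the infimum of $f_{j+1}$ on $\{x\in\Omega:\tau_j(x)=t\}$. Put $F(t):=0$ if this set is empty, and at all other times.

   With $a_t:=F(t)-F(t+1)$, telescoping gives $\sum_ta_ts_j(t)=F(\tau_j)$. For $j<m$ this is within $\frac12\omega(2/K)$ of $f_{j+1}(x)$. Let the output matrix select the neurons $0,\dots,m-1$, and take zero output bias. □

We do not know whether exactly $\max(n,m)$ neurons suffice for general leak factors, or whether they attain the optimal latency for some $\sigma>1$.

## 4 Complexity of input partitions

The function $R(\Phi)$ is constant on every set of inputs that produce the same spike trains in the first layer. We use this to show in which respects the results of Section 3 are sharp. In this section the depth is arbitrary, and all parameters may depend on $f$ and $\varepsilon$.

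The first bound is the usual rank argument; compare [Cai, 2023].

**Proposition 4.1.** *There are a polynomial map $f:[0,1]^n\to\mathbb R^m$ and $\varepsilon_1>0$ such that $\|R(\Phi)-f\|_\infty<\varepsilon_1$ forces $n_1\ge n$ and $n_L\ge m$.*

*Proof.* Let $x^0$ be the centre of the cube, $\psi(x):=\|x-x^0\|_2^2$ and $f:=(\psi,\psi^2,\dots,\psi^m)$.

If $n_1<n$, choose a Euclidean unit vector $v\in\ker W$. Then $R(\Phi)$ takes the same value at $x^0$ and $x^0+v/2$, so the error is at least $1/8$.

If $n_L<m$, then $\langle w,R(\Phi)\rangle$ is constant for some unit vector $w$. The oscillation of $\langle w,f\rangle$ is positive for every unit vector $w$ and is continuous in $w$. It therefore has a positive minimum on the sphere. □

**Proposition 4.2.** *Suppose the first component of $R(\Phi)$ approximates $x\mapsto x_1$ within $\varepsilon$ on $[0,1]^n$.*

1. *If the first layer has $\alpha=\beta=0$, then $n_12^{n_1}+1\ge1/(2\varepsilon)$.*
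2. *If it has $\alpha=0$ and $\beta=1$, then $n_1T^{n_1+1}+1\ge1/(2\varepsilon)$.*

*Proof.* Restrict to the first coordinate axis. There the output must take at least $1/(2\varepsilon)$ values.

In the first case, $s(t)=H(Wx+Vs(t-1)+b-\vartheta)$. The spike trains are thus determined by $n_12^{n_1}$ affine inequalities in $x_1$, one for each neuron and each possible preceding spike vector.

In the second case, (2) shows that one inequality for each neuron, each $t\in[T]$ and each vector of spike counts in $\{0,\dots,T-1\}^{n_1}$ suffices.

On a line, $k$ affine inequalities have at most $k+1$ truth patterns. □

For $n=m=1$, the second part forces $C_\sigma\ge\sigma-2$ in Theorem 3.2. The additive constant must therefore depend on $\sigma$.

**Corollary 4.1.** *Let $N(\alpha,\beta)$ be the least $N$ such that networks of size at most $N$, with leak factors $\alpha,\beta$ in every layer and unrestricted latency, uniformly approximate every continuous map $[0,1]^n\to\mathbb R^m$. Then $N(0,0)=\infty$ and $N(0,1)=\max(n,m)$. For every $(\alpha,\beta)\ne(0,0)$,*

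$$\max(n,m)\le N(\alpha,\beta)\le\max(n,m)+C_1,$$

*where $C_1$ is an absolute constant.*

*Proof.* Multiples of elements of $\mathcal F_1$ are dense in the continuous maps. Combine Theorems 3.2 and 3.3 with Propositions 4.1 and 4.2. □

It remains to bound the latency. We use a standard counting argument based on Warren's theorem, in the form given by [Goldberg and Jerrum, 1995]: if $k\ge v$, then $k$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(8\mathrm e\Delta k/v)^v$ sign vectors in $\{-,0,+\}^k$.

**Theorem 4.1.** *Fix $N,n,m,\sigma$. There is $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. If every $f\in\mathcal F_\sigma$ is approximated uniformly within $\varepsilon$ by an r. d.t. LIF-SNN of size at most $N$ and latency at most $T$, then $T\ge c_0\varepsilon^{-n/\sigma}$.*

*Proof.* The constants $c_1,c_2$ below depend only on the fixed data. Place smooth bumps with disjoint supports, height $2\varepsilon$ and width of order $\varepsilon^{1/\sigma}$ on a grid. For a suitable constant in the width, all their signed sums are first components of elements of $\mathcal F_\sigma$. The networks must therefore realize all $2^M$ strict sign vectors on the $M\ge c_1\varepsilon^{-n/\sigma}$ centres of the bumps.

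By padding $(a_t)$ with zeros, we may assume that the latency is exactly $T$. There are boundedly many architectures, each with boundedly many hidden parameters, including the leak factors.

Fix an architecture. For each centre and each of the at most $2^{NT}$ candidate spike histories, unrolling (1) expresses every $p_j^{[l]}(t)-\vartheta^{[l]}$ as a polynomial of degree at most $T+1$ in the hidden parameters. The signs of these at most $MNT2^{NT}$ polynomials determine the actual spike trains at all centres. By the counting bound, at most $2^{c_2(T+\log M)}$ families of spike trains occur over all architectures.

For a fixed family, the first output components at the centres are $M$ polynomials of degree at most 2 in at most $v:=T+N+1$ decoder parameters. If $M<v$, we are done. Otherwise,

$$M\le c_2(T+\log M)+v\log(16\mathrm eM/v).$$

For small $\varepsilon$ we have $c_2\log M\le M/2$, so that

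$$M/v\le2c_2+2\log(16\mathrm eM/v).$$

Hence $M/v$ is bounded. The claim follows from $v\le(N+2)T$. □
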